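# How Many Rounds of Preference Data Does Multi-turn Nash Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn Nash learning fits a preference model to pairs of conversations and then computes the KL-regularized equilibrium of that model. The equilibrium produces conversations that are rare in the data, so it is natural to collect new comparisons and refit. We determine what each such round buys. With regularization $\alpha$, a realizable class $\mathcal F$ and $K$ rounds of $n$ comparisons, the best exploitability that can be guaranteed over all environments and horizons is $(\log|\mathcal F|/n)^{1-u_K+o(1)}$, where

$$u_0=1,\qquad u_{k-1}=u_k+\frac{u_k}{z+u_k},\qquad z=2\cosh s-2,\qquad 2s+2\sinh s=\frac1\alpha .$$

In a deterministic environment, one round gives the rate $1/n$. With random user replies no fixed number of rounds does, and for small $\alpha$ even the rate $1/\sqrt n$ takes about $(\log 2)/\alpha$ rounds. The optimal exponent is attained by a sampler that reweights earlier equilibria by explicit functions of their Q-values.

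## 1 Introduction

An agent that holds long conversations is best judged on whole conversations. Shani et al. (2024) model this as a Markov decision process (MDP) with a preference between final states. They prove that their self-play algorithm, MTPO, converges to the Nash equilibrium of the KL-regularized preference game.

Their theorem takes the preference as given. In their experiments it is a model, fitted once to conversations of the reference policy. For a single turn this is statistically safe, because the equilibrium raises the probability of a response by a factor of at most $e^{1/\alpha}$. Once random user replies separate the agent's turns, no such bound holds uniformly in the horizon. The obvious remedy is to label new conversations and train again. We ask how much each additional round can achieve, and which conversations it should collect.

**Contributions.** We find the minimax exponent for every $\alpha$ and every number of rounds $K$, with no coverage assumption (Theorem 3.1). The first round only starts the recursion; our subject is the later rounds.

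The recursion comes from an inequality $\pi(E)\le C\mu(E)^a\nu(E)^b$ between a regularized optimum $\pi$, the reference policy $\mu$ and an exploration policy $\nu$. We determine the region of exponents in which it holds, up to the boundary (Theorem 4.1). Exponents inside the region give a learner whose guarantee does not depend on the horizon (Theorem 4.2). Exponents outside it give a lower bound for all learners, on conversations of logarithmic length (Theorem 5.1).

**Related work.** The regularized preference game is due to Munos et al. (2024). Ye et al. (2024) study offline and iterative learning of its single-turn version. Wu et al. (2025) use the bound $e^{1/\alpha}$ to obtain the rate $1/n$ for a single turn, and Kim et al. (2026) study how on-policy preference learning improves its own coverage. Chen et al. (2026) obtain $\tilde O(1/n)$ for offline regularized Markov games, assuming unilateral concentrability and regularization that grows with the horizon.

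Closest to our starting point is Liu (2026), who studies offline learning in discounted MDPs with stochastic transitions. That work notes that the likelihood ratio of the regularized optimum to the reference is unbounded, and proves a power-law coverage bound in its place. Our question is about adaptively collected data, for which a third policy enters the inequality. Exact exponents for each number of rounds are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019).

We borrow three techniques. Bellman functions are the standard route to sharp reverse Hölder inequalities (see Beznosova and Reznikov, 2011). The stopping-time iteration in Appendix A.4 is the John–Nirenberg argument for martingales (see Kazamaki, 1994). Replacing an unknown stopping time by a random level crossing follows Dawid et al. (2011).

## 2 Preliminaries

**Markov decision process.** We use the model of Shani et al. (2024), with the context fixed and suppressed. States and actions are finite, and the horizon is $H$. In turn $h$ the agent sees $x_h$ and plays $y_h$, and the user draws $x_{h+1}\sim p(\cdot\mid x_h,y_h)$. A Markov reference policy $\mu$ is given, and actions outside its support are discarded.

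Other policies may depend on the history. We identify a policy with its law on conversations. Let $\mathcal H_h$ be the history up to and including $x_{h+1}$. We write $(\pi/\pi')_{i:j}$ for the likelihood ratio of the actions in turns $i<h\le j$. The squared Hellinger distance is $D^2(\pi,\pi')=\sum_\omega(\sqrt{\pi(\omega)}-\sqrt{\pi'(\omega)})^2$. It satisfies $D^2\le \mathrm{KL}$ and $\|\pi-\pi'\|_1\le 2D$.

**Soft-optimal policies.** Put $L=1/\alpha$. For a reward $r\in[0,1]$ on final states, define

$$v(x_{H+1})=Lr(x_{H+1}),\qquad q(x,y)=\mathbb E_{x'\sim p(\cdot\mid x,y)}v(x'),\qquad e^{v(x)}=\sum_y\mu(y\mid x)e^{q(x,y)} .$$

We call $\pi_r(y\mid x)=\mu(y\mid x)e^{q(x,y)-v(x)}$ *soft-optimal at scale $L$*. Both $v$ and $q$ lie in $[0,L]$. The reference is itself soft-optimal, for a constant reward.

Telescoping $q-v$ gives, for every policy $\pi$,

$$\mathrm{KL}(\pi\|\pi_r)=v(x_1)-L\,\mathbb E_\pi r+\mathrm{KL}(\pi\|\mu).\tag{1}$$

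It follows that

$$\mathrm{KL}(\pi_r\|\pi_{r'})+\mathrm{KL}(\pi_{r'}\|\pi_r)=L\,(\mathbb E_{\pi_r}-\mathbb E_{\pi_{r'}})(r-r')\le 2L.\tag{2}$$

Both identities also hold for the remainder of a conversation, from any state.

**Regularized preference model.** A preference $\mathcal P(x\succ x')\in[0,1]$ on final states satisfies $\mathcal P(x\succ x')+\mathcal P(x'\succ x)=1$. It extends to policies by averaging over independent conversations. The game has payoff

$$\mathcal P_\alpha(\pi\succ\pi')=\mathcal P(\pi\succ\pi')-\alpha\mathrm{KL}(\pi\|\mu)+\alpha\mathrm{KL}(\pi'\|\mu).$$

It has a unique Nash equilibrium $\pi^*$ (Shani et al., 2024, Lemma 3.2). By (1), $\pi^*=\pi_{r^*}$ for $r^*=\mathcal P(\cdot\succ\pi^*)$. Again by (1), the exploitability of a policy satisfies

$$\mathrm{Gap}(\pi):=\max_{\pi'}\mathcal P_\alpha(\pi'\succ\pi)-\tfrac12=\alpha\,\mathrm{KL}\big(\pi\,\|\,\pi_{\mathcal P(\cdot\succ\pi)}\big)\ \ge\ \alpha\,\mathrm{KL}(\pi\|\pi^*),\tag{3}$$

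where the inequality comes from taking $\pi'=\pi^*$.

## 3 Multi-turn preference learning in rounds

**Protocol.** The learner knows the MDP, $\mu$, $\alpha$ and a finite class $\mathcal F$ of preferences, with $\mathcal P\in\mathcal F$ and $|\mathcal F|\ge2$. In each of $K$ rounds it generates $n$ pairs of conversations by interacting with the environment, using any policies it likes. When the round ends, it receives an independent $\mathrm{Bernoulli}(\mathcal P(x\succ x'))$ label for each pair. Finally it outputs a policy $\hat\pi$.

Let $\theta_K(\alpha)$ be the supremum of the $\theta$ for which some learner and some constant $C$ guarantee

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le C\,(\log|\mathcal F|/n)^\theta$$

for all $n$ and all instances. In particular, $C$ may not depend on the horizon, on the numbers of states and actions, or on $\mu$.

Define $z=z(L)=2\cosh s-2$, where $s>0$ solves $2s+2\sinh s=L$. This is a continuous increasing function of $L$.

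**Theorem 3.1.** *For every $\alpha>0$ and $K\ge1$, we have $\theta_K(\alpha)=1-u_K$, where $u_0=1$ and $u_k$ is the positive solution of*

$$u_{k-1}=u_k+\frac{u_k}{z+u_k}.\tag{4}$$

The theorem follows from Theorems 4.2 and 5.1. Since $u_{k-1}/u_k=1+1/(z+u_k)$ and $\alpha z\to1$ as $\alpha\to0$, it has the following consequence.

**Corollary 3.2.** *We have $\big(\frac z{z+1}\big)^K\le1-\theta_K(\alpha)\le\big(\frac{z+1}{z+2}\big)^K$. Hence $\theta_K(\alpha)<1$ for every $K$. If $\alpha\to0$ and $\alpha K\to t$, then $\theta_K(\alpha)\to1-e^{-t}$.*

At $\alpha=0.1$ the first three exponents are approximately $0.155$, $0.290$ and $0.404$. At $\alpha=0.0025$, one of the values used by Shani et al., the exponent reaches $1/2$ after about 270 rounds.

**Random vs. deterministic replies.** With deterministic transitions, $\log(\pi^*/\mu)_{0:H}$ telescopes and is at most $L$. Lemmas A.2 and A.3 then give exponent $1$ after a single round, at any horizon. The deficit $u_K$ is therefore caused by the randomness of the user.

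## 4 An algorithm for the multi-round setting

**Coverage by two policies.** An event can be rare under $\mu$ because the reference seldom plays the required actions, or because the user seldom gives the required replies. A learner that has discovered the event can remove only the first obstacle. Let $R(E)=\max_\nu\nu(E)$ be the largest probability that any policy gives to $E$. The next theorem describes the trade-off (proof in Appendices A.1 and A.2).

**Theorem 4.1.** *Let $a>0$, $b\ge0$ and $a+b<1$.*

*(i) Suppose $(1-a)(1-a-b)>za$. There are a constant $C$ and an explicit function $G:[0,L]\to(0,\infty)$, both depending only on $a,b,L$, with the following property. For every soft-optimal $\pi$, its* partner *$\nu(y\mid x)\propto\pi(y\mid x)\,G(q(x,y))$ satisfies*

$$\mathbb E_\pi f\le C\,(\mathbb E_\mu f)^a(\mathbb E_\nu f)^b$$

*for every $[0,1]$-valued function $f$ of the conversation.*

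*(ii) Suppose $(1-a)(1-a-b)<za$. There is $w\in(0,1)$ such that $\pi_r(E)/(\mu(E)^aR(E)^b)$ is unbounded over MDPs, references $\mu$, rewards $r$, and events $E$ on which $r=w$.*

**Exponent schedule.** For $z'>0$, let $u'_k$ solve (4) with $z'$ in place of $z$. Put $\theta'=1-u'_K$, which is continuous in $z'$. For $k=1,\dots,K$, set $a_k=u'_{K-k}-u'_{K-k+1}$ and $b_k=1-u'_{K-k}$. Then

$$b_k=\sum_{i>k}a_i,\qquad \sum_{k=1}^Ka_k=\theta',\qquad (1-a_k)(1-a_k-b_k)=z'a_k.\tag{5}$$

**The learner.** Choose $z'>z$, and let $J$ be an integer of order $\log(n/\log|\mathcal F|)$, specified in Appendix A.4. Round $k$ has three steps.

1. Draw $n$ independent pairs from $\rho_k\otimes\rho_k$. Here $\rho_k$ is the uniform mixture of $\mu,\pi_1,\dots,\pi_{k-1}$ and the switching policy defined below.
2. Fit $\mathcal P_k\in\mathcal F$ to this round's labels by least squares. Let $\pi_k$ be the regularized equilibrium of $\mathcal P_k$.
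3. If $k<K$, let $\nu_k$ be the partner of $\pi_k$ for the exponents $(a_k,b_k)$.

The output is $\pi_K$.

**The switching policy.** In round $k$ this policy plays $\nu_1,\dots,\nu_{k-1},\mu$ in that order. Let $\nu_i^+$ denote the successor of $\nu_i$ in this list. Draw integers $j_1,\dots,j_{k-1}$ independently and uniformly from $[-J,J]$. Set $\sigma_0=0$, and let $\sigma_i$ be the first $h\ge\sigma_{i-1}$ with $\log(\nu_i/\nu_i^+)_{0:h}\ge j_i$, or $H$ if there is none. The policy plays $\nu_i$ in turns $(\sigma_{i-1},\sigma_i]$, and $\mu$ after $\sigma_{k-1}$.

**Theorem 4.2.** *For every $0<\theta<1-u_K$ there is a choice of $z'$ for which*

$$\mathbb E\,\mathrm{Gap}(\pi_K)\le C\,(\log|\mathcal F|/n)^\theta,$$

*where $C$ depends only on $\alpha$, $K$ and $\theta$.*

*Proof sketch.* Cut a conversation of $\pi^*$ at the points where the successive estimates stop being accurate. The switching policy imitates any such set of cuts, at a polylogarithmic cost. The data of round $k$ therefore force cut $k$ to be rare under the policy that uses the partners on the earlier segments and $\mu$ afterwards. A conditional form of Theorem 4.1(i) controls each segment. By (5), one application of Hölder's inequality cancels all the likelihood ratios. The full proof is in Appendix A.4.

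## 5 Lower bound

**Theorem 5.1.** *For every $\theta>1-u_K$ there is $c>0$ with the following property. For every $n\ge2$ there are an MDP and a class $\mathcal F$ on which every $K$-round learner has*

$$\max_{\mathcal P\in\mathcal F}\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\,n^{-\theta}.$$

*Both $H$ and $\log|\mathcal F|$ are $O(\log n)$, the number of actions does not depend on $n$, and $\mu$ is uniform.*

*Proof sketch.* Chain the examples of Theorem 4.1(ii) into $K$ stages, followed by one last decision. The judge reads the agent's actions through a secret key. A learner that does not know the key of a stage passes that stage with the same probability as $\mu$. We choose the lengths so that round $k$ is unlikely to pass stage $k$, even with perfect play on the earlier stages. The last decision then stays hidden, although $\pi^*$ reaches it with probability at least of order $n^{-\theta}$. The full proof is in Appendix B.

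**Limitations.** The results concern worst-case exponents for fixed $\alpha$ and $K$, and the constants may be large. The learner uses known transitions and exact equilibrium computation. As in the feedback model of Shani et al., labels are given only on generated conversations. The lower bound does not cover a learner that may also write the user's replies.

# Appendix

## A Proofs for Section 4

### A.1 The Bellman function (proof of Theorem 4.1(i))

In Appendices A.1 and A.2, let $s>0$ solve $2\cosh s-2=(1-a)(1-a-b)/a$, and put $L_0=2s+2\sinh s$. Case (i) of the theorem is $L<L_0$, and case (ii) is $L>L_0$. Since $e^s+e^{-s}\le a^{-1}+a$, we have $ae^s\le1$, with equality exactly when $b=0$. Define

$$\varepsilon=\frac a{1-a},\qquad \kappa=\frac{1-a-b}{1-a}=\frac{a(e^s-1)(1-e^{-s})}{(1-a)^2},\qquad g_\pm=\frac{ae^{\pm s}}{1-ae^{\pm s}},$$

$$d_1=\frac{(1-ae^s)(1-e^{-s})}{1-a},\qquad d_2=\frac{(1-ae^{-s})(e^s-1)}{1-a}.$$

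Substitution gives $d_1+2s+d_2=L_0$ and

$$\varepsilon+\frac\kappa{d_1}=g_+,\qquad \frac\kappa{d_1^2}=g_+(1+g_+),\qquad \varepsilon-\frac\kappa{d_2}=g_-,\qquad \frac\kappa{d_2^2}=g_-(1+g_-).\tag{6}$$

If $b=0$, then $\kappa=1$ and $d_1=0$, and we drop the identities that involve $g_+$.

**Construction of $G$.** Define $\varphi$ on $(0,L_0)$, together with $g=\varepsilon+\kappa\varphi$, in three pieces:

- On $(0,d_1]$, let $\varphi(w)=1/w$. This piece is empty if $b=0$.
- On $(d_1,d_1+2s]$, let $g(w)=ae^{s+d_1-w}/(1-ae^{s+d_1-w})$.
- On $(d_1+2s,L_0)$, let $\varphi(w)=-1/(L_0-w)$.

By (6), $\varphi$ is continuous and decreasing. Let $F>0$ satisfy $F'/F=\varphi$, and put $G(w)=e^{\varepsilon w}F(w)^\kappa$. Both functions are $C^1$. On each piece,

$$F''/F=\varphi'+\varphi^2,\qquad (G''+G')/G=\kappa\varphi'+g(1+g).$$

The first expression vanishes on the outer pieces, and the second vanishes on the middle piece.

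Consider $\Phi=\kappa\varphi^2-g(1+g)$ as a polynomial in $\varphi$. If $b>0$, it is a quadratic with leading coefficient $\kappa(1-\kappa)>0$, and by (6) its roots are $1/d_1$ and $-1/d_2$. If $b=0$, it is linear and decreasing, with root $-1/d_2$. In both cases $\Phi\le0$ on the middle piece and $\Phi\ge0$ on the outer pieces.

Hence $F''/F=\Phi/\kappa\le0$ on the middle piece, and $(G''+G')/G=-\Phi\le0$ on the outer pieces. So $F$ is concave in $w$, and $G$ is concave as a function of $e^{-w}$.

Since $L<L_0$, we may replace $F(w)$ by $F(w+(L_0-L)/2)$ and redefine $G=e^{\varepsilon w}F^\kappa$. This keeps both concavity properties and makes $F$ positive and continuous on $[0,L]$.

**Lemma A.1.** *In case (i), let $\pi$ be soft-optimal with partner $\nu$. For stopping times $\sigma\le\tau\le H$, put*

$$Y_{\sigma:\tau}=\big[(\pi/\mu)_{\sigma:\tau}^{\,a}\,(\pi/\nu)_{\sigma:\tau}^{\,b}\big]^{1/(1-a-b)}.$$

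*Then $\mathbb E_\pi[Y_{\sigma:\tau}\mid\mathcal H_\sigma]\le\max F/\min F$.*

*Proof.* Fix a state with soft value $v$. Let $q$ and $v'$ be the values of the next action and the next state under $\pi$. Then $\mathbb Ee^{-q}=e^{-v}$, and $v'$ has conditional mean $q$ given the action. By Jensen's inequality, $\bar G:=\mathbb E\,G(q)\le G(v)$, and $F(v')$ has conditional mean at most $F(q)$.

The two exponents in $Y$ equal $\varepsilon/\kappa$ and $1/\kappa-1$, and $\pi/\nu=\bar G/G(q)$. For one turn we therefore have

$$\mathbb E\Big[e^{\varepsilon(q-v)/\kappa}\big(\bar G/G(q)\big)^{1/\kappa-1}F(v')\Big]\le e^{-\varepsilon v/\kappa}\,\bar G^{1/\kappa-1}\,\mathbb E\,G(q)\le e^{-\varepsilon v/\kappa}G(v)^{1/\kappa}=F(v).$$

Thus $Y_{0:h}F(v(x_{h+1}))$ is a supermartingale, and optional stopping gives the claim. ∎

To prove Theorem 4.1(i), note that on every conversation

$$f\le f^{a+b}=Y_{0:H}^{\,1-a-b}\,(f\mu/\pi)^a\,(f\nu/\pi)^b,$$

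and apply Hölder's inequality under $\pi$. ∎

**A consequence.** The policy $\pi_r$ is soft-optimal relative to the reference $\pi_{r'}$, at scale $2L$, for the reward $(1+r-r')/2$. Fix $\gamma\in(0,1)$ with $(1-\gamma)^2>z(2L)\gamma$. Part (i) with $(a,b)=(\gamma,0)$ shows that any two soft-optimal policies satisfy

$$\mathbb E_\pi[f\mid\mathcal H_\tau]\le C\,\mathbb E_{\pi'}[f\mid\mathcal H_\tau]^{\gamma}\tag{7}$$

for every stopping time $\tau$ and every $f\in[0,1]$. Here $C$ and $\gamma$ depend only on $\alpha$.

### A.2 A two-level conversation (proof of Theorem 4.1(ii))

Since $L>L_0$, we can choose $w_1>d_1$ and $w_2=w_1+2s$ with $L-w_2>d_2$. Fix $t_1,t_2>0$. For large $N$, put $n_i=\lfloor t_iN^2\rfloor$ and $H=2N+n_1+n_2$.

The conversation starts at level 2. In each turn the agent either switches level or stays.

- After a stay at level 2, the user ends the conversation with reward $1$, with probability $1/(N(L-w_2))$.
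- After a stay at level 1, the user ends it with reward $0$, with probability $1/(Nw_1)$.
- A conversation that reaches the horizon at level $i$ has reward $w_i/L$.

Conversations that end early are padded with dummy turns.

Suppose the soft value of level $i$ at the next turn is $w_i$. Then staying has $q=w_2+1/N$ at level 2 and $q=w_1-1/N$ at level 1, while switching has the value of the other level. So $w_i$ lies strictly between the two action values at level $i$, and exactly one choice of $\mu$ makes the soft value equal to $w_i$ again. Take this $\mu$.

Put $\lambda=1/(e^{2s}-1)$. Solving $\mathbb E_\pi e^{-q}=e^{-v}$ shows that the soft-optimal policy $\pi$ switches with probability $p_2\sim\lambda/N$ at level 2 and $p_1\sim(1+\lambda)/N$ at level 1.

Let $E$ be the event that the user never ends the conversation, the agent stays exactly $n_i$ times at level $i$, and the last action is a switch. On $E$ there are $2N$ switches, so the reward is $w=w_2/L$.

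Every action sequence in $E$ survives the user with the same probability. Therefore

$$R(E)=\Big(1-\frac1{Nw_1}\Big)^{n_1}\Big(1-\frac1{N(L-w_2)}\Big)^{n_2},\qquad \pi(E)=R(E)\prod_{i=1,2}\binom{n_i+N-1}{N-1}p_i^N(1-p_i)^{n_i}.$$

The switches cancel in the likelihood ratio, so $\pi(E)/\mu(E)=e^{(n_2-n_1)/N}$. By Stirling's formula,

$$\frac1N\log\frac{\pi(E)}{\mu(E)^aR(E)^b}\ \longrightarrow\ (1-a)\big[2+\log(\lambda(1+\lambda)t_1t_2)-\Lambda_1t_1-\Lambda_2t_2\big],$$

where

$$\Lambda_1=1+\lambda+\varepsilon+\frac{\kappa}{w_1},\qquad \Lambda_2=\lambda-\varepsilon+\frac{\kappa}{L-w_2}.$$

It suffices to make this limit positive. By (6),

$$\Lambda_2<\lambda-g_-=\lambda\,\frac{1-ae^s}{1-ae^{-s}}.$$

If $\Lambda_2\le0$, which always holds when $b=0$, take $t_2$ large. Otherwise $b>0$, and (6) also gives

$$\Lambda_1<1+\lambda+g_+=(1+\lambda)\,\frac{1-ae^{-s}}{1-ae^s}.$$

Then $\Lambda_1\Lambda_2<\lambda(1+\lambda)$, and the choice $t_i=1/\Lambda_i$ works. ∎

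### A.3 Estimation and stability

**Lemma A.2.** *Least squares over $\mathcal F$ on $n$ independent pairs from $\rho\otimes\rho$ gives an estimate with $\mathbb E\big[\mathbb E_{\rho\otimes\rho}(\hat{\mathcal P}-\mathcal P)^2\big]\le3(1+\log|\mathcal F|)/n$.*

*Proof.* This is the standard argument. A candidate with error $d$ on a pair with label $Z$ has excess loss $X=d^2-2d(Z-\mathcal P)$. By Hoeffding's lemma, $\mathbb E[e^{-X}\mid\text{pair}]\le e^{-d^2/2}\le1-d^2/3$. So the candidate's total excess loss is nonpositive with probability at most $\exp(-n\mathbb Ed^2/3)$. The mean squared error of $\hat{\mathcal P}$ therefore exceeds $t$ with probability at most $|\mathcal F|e^{-nt/3}$. Integrate over $t$. ∎

**Lemma A.3.** *Let $\hat\pi$ be the equilibrium of a preference $\hat{\mathcal P}$, and let $\Delta(x)=\hat{\mathcal P}(x\succ\pi^*)-\mathcal P(x\succ\pi^*)$. Then both $D^2(\hat\pi,\pi^*)$ and $\mathrm{Gap}(\hat\pi)$ are at most $C\,\mathbb E_{\pi^*}\Delta^2$, where $C$ depends only on $\alpha$.*

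*Proof.* First let $\pi,\pi'$ be any soft-optimal policies. Let $B$ be the event that $(\pi'/\pi)_{0:h}$ leaves $[1/4,4]$ for some $h$. Let $\tau$ be the first such $h$, with $\tau=H$ off $B$.

On each atom of $\mathcal H_\tau$ inside $B$ we have $(\sqrt\pi-\sqrt{\pi'})^2\ge\pi'/4$. By data processing, $\pi'(B)\le4D^2(\pi,\pi')$. One turn changes the log ratio by at most $2L$, so $(\pi'/\pi)_{0:\tau}\le4e^{2L}$.

On bounded intervals, $t\log t-t+1\le C(\sqrt t-1)^2$. The chain rule at $\tau$ and (2) therefore give

$$\mathrm{KL}(\pi'\|\pi)\le CD^2(\pi,\pi')+2L\pi'(B)\le CD^2(\pi,\pi').\tag{8}$$

For $f\in[0,1]$, apply (7) at time $\tau$ on $B$, and then Hölder's inequality:

$$\mathbb E_{\pi'}f\le4\,\mathbb E_\pi f+C\,\mathbb E_{\pi'}\big[\mathbf 1_B\,\mathbb E_\pi[f\mid\mathcal H_\tau]^\gamma\big]\le4\,\mathbb E_\pi f+C\,D(\pi,\pi')^{2(1-\gamma)}(\mathbb E_\pi f)^\gamma.\tag{9}$$

Now write $D=D(\hat\pi,\pi^*)$ and $S=\mathbb E_{\pi^*}\Delta^2$. The reward of $\hat\pi$ differs from $r^*$ by

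$$\Delta+\big[\hat{\mathcal P}(\cdot\succ\hat\pi)-\hat{\mathcal P}(\cdot\succ\pi^*)\big].\tag{10}$$

By the symmetry of $\hat{\mathcal P}$, the bracket has the same mean under $\hat\pi$ as under $\pi^*$. So (2) and Cauchy–Schwarz give

$$2D^2\le L(\mathbb E_{\hat\pi}-\mathbb E_{\pi^*})\Delta\le LD\sqrt{2S+2\mathbb E_{\hat\pi}\Delta^2}.$$

Together with (9), this yields $D^2\le C(S+D^{2(1-\gamma)}S^\gamma)$, and hence $D^2\le CS$.

Finally, let $\pi'$ be the best response to $\hat\pi$ under $\mathcal P$. Its reward is uniformly within $D$ of $r^*$, so (2) gives $D(\pi',\pi^*)\le LD$. By (3), (8) and the triangle inequality, $\mathrm{Gap}(\hat\pi)\le CD^2$. ∎

### A.4 Analysis of the learner (proof of Theorem 4.2)

Choose $z'>z$ with $\theta'>\theta$, and let $\delta_0=\log|\mathcal F|/n$. By (2) and (3) we have $\mathrm{Gap}(\pi_K)\le2$, so we may assume $\delta_0\le1/2$. Set $J=\lceil2\log(1/\delta_0)/(\gamma a_K)\rceil$. Define

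$$m_k(x)=\mathbb E_{x'\sim\rho_k}\big(\mathcal P_k(x\succ x')-\mathcal P(x\succ x')\big)^2,\qquad \delta=\max\Big\{\delta_0,\ \max_k\mathbb E_{\rho_k}m_k\Big\}.$$

Lemma A.2 gives $\mathbb E\delta\le C\delta_0$. Until the last step we condition on all the data, and probabilities refer to a fresh conversation.

Fix $\xi>0$. Constants may now depend on $\alpha,K,z'$ and $\xi$. We write $U\lesssim V$ if $U\le C\delta_0^{-C'\xi}V$ with $C'$ independent of $\xi$. In particular, $J\lesssim1$.

**Step 1: the switching policy imitates every choice of cuts.** Let $\psi$ play $\nu_1,\dots,\nu_{k-1},\mu$, switching at arbitrary stopping times $t_1\le\dots\le t_{k-1}$. We claim that

$$\psi(\omega)\lesssim\rho_k(\omega)\quad\text{whenever }\ |\log(\nu_i/\nu_i^+)_{0:t_i}|\le J\text{ on }\omega\text{ for all }i.\tag{11}$$

Indeed, $\psi(\omega)/\mu(\omega)=\prod_i(\nu_i/\nu_i^+)_{0:t_i}$. Consider the levels $j_i=\lfloor\log(\nu_i/\nu_i^+)_{0:t_i}\rfloor$. By induction on $i$, they give $\sigma_i\le t_i$ on $\omega$, and the log ratio at $\sigma_i$ is at least $j_i$. With these levels, the switching policy assigns to $\omega$ at least $e^{-K}\psi(\omega)$. The levels are drawn with probability at least $(2J+1)^{-K}$, which proves (11).

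**Step 2: large reward errors are rare.** Let $r_k=\mathcal P_k(\cdot\succ\pi_k)$. For a constant $\eta>0$, let $B_k=\{|r_k-r^*|>\eta\}$. We claim that

$$\rho_k(B_k)\le C_\eta\,\delta.\tag{12}$$

Let $\Delta_k$ be the function of Lemma A.3 for $\mathcal P_k$. Since $\rho_k\ge\mu/(K+1)$, inequality (7) gives $\Delta_k^2\le Cm_k^\gamma$. A second use of (7) gives $\mathbb E_{\pi^*}\Delta_k^2\le C\delta^{\gamma^2}$. By (10) and Lemma A.3,

$$|r_k-r^*|\le Cm_k^{\gamma/2}+C\delta^{\gamma^2/2}.$$

If the last term exceeds $\eta/2$, then $\delta$ is bounded below by a constant and (12) is trivial. Otherwise (12) is Markov's inequality for $m_k$.

**Step 3: the cuts.** Choose $\vartheta\in(0,1/e)$ so small that $(2L+1)/\log(1/(e\vartheta))\le\xi$, and take $\eta=\vartheta/(4L)$. For $k<K$, let $T_k$ be the first $h$ at which $\mathrm{KL}(\pi^*\|\pi_k)$, computed for the remainder of the conversation after turn $h$, exceeds $\vartheta$. Set $T_k=\infty$ if there is no such $h$.

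At time $T_k$, (2) and (7) give $\vartheta\le2L\eta+C\mu(B_k\mid\mathcal H_{T_k})^\gamma$. So for a constant $c>0$,

$$\mu(B_k\mid\mathcal H_{T_k})\ge c\quad\text{on }\{T_k<\infty\}.\tag{13}$$

Call a prefix *typical* if the following two conditions hold at every time $h$ within it.

- **(T1)** For each $k<K$ with $h\le T_k$, we have $|\log(\pi^*/\pi_k)_{0:h}|\le\xi\log(1/\delta_0)+2L+1$.
- **(T2)** For each $\nu\in\{\mu,\nu_1,\dots,\nu_{K-1}\}$, we have $|\log(\pi^*/\nu)_{0:h}|\le J/2$.

We show that a conversation of $\pi^*$ is atypical with probability at most $C\delta_0$.

For (T1), start at a stopping time $\sigma<T_k$. Let $\ell$ be $\log(\pi^*/\pi_k)_{\sigma:h}$, stopped when its absolute value first reaches $1$, or at $H$. Conditionally on $\mathcal H_\sigma$ we have $\mathbb E_{\pi^*}e^{-\ell}=1$, so

$$\vartheta\ge\mathbb E_{\pi^*}\ell=\mathbb E_{\pi^*}[\ell+e^{-\ell}-1]\ge\pi^*(|\ell|\ge1)/e.$$

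Hence $j$ successive exits of this kind are completed by time $T_k$ with probability at most $(e\vartheta)^j$. Each exit changes the log ratio by at most $2L+1$. Take $j=\lceil\log(1/\delta_0)/\log(1/(e\vartheta))\rceil$.

For (T2), use Ville's maximal inequality for nonnegative martingales. The event that $(\nu/\pi^*)_{0:h}$ ever exceeds $e^{J/2}$ has $\pi^*$-probability at most $e^{-J/2}$. The event that $(\pi^*/\nu)_{0:h}$ ever exceeds $e^{J/2}$ has $\nu$-probability at most $e^{-J/2}$. For every event $E$, inequality (7) and Theorem 4.1(i) give

$$\pi^*(E)\le C\mu(E)^\gamma,\qquad \pi^*(E)\le C\pi_k(E)^\gamma\le C\nu_k(E)^{\gamma b_k}.$$

Since $b_k\ge a_K$ for $k<K$, the choice of $J$ gives the required bound.

**Step 4: each cut is rare under a suitable policy.** Fix an event $E$. Put $\tau_0=0$, $\tau_K=H$, and $\tau_k=\min\{H,\max_{i\le k}T_i\}$ for $0<k<K$.

Let $A_0$ be the whole space. For $0<k<K$, let $A_k$ be the event that $T_1,\dots,T_k$ are finite and the prefix of length $\tau_k$ is typical. Let $A_K$ consist of the typical conversations in $E\cap A_{K-1}$. These events decrease with $k$, and $A_k\in\mathcal H_{\tau_k}$.

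Let $\psi_k$ play $\nu_i$ in turns $(\tau_{i-1},\tau_i]$ for $i<k$, and $\mu$ afterwards. Then

$$\psi_k(A_k)\lesssim\delta\quad(0<k<K),\qquad \psi_K(A_K)\lesssim\rho_K(E).\tag{14}$$

The second bound follows from (11) and (T2).

For the first, let $A'\supseteq A_k$ be the event that $T_k<\infty$ and the prefix of length $T_k$ is typical. Let $\psi'$ use the switching times $\min\{\tau_i,T_k\}$ for $i<k$. It agrees with $\psi_k$ up to $T_k$ and plays $\mu$ afterwards. By (13), (11) and (12), in that order,

$$\psi_k(A_k)\le\psi'(A')\le\psi'(A'\cap B_k)/c\lesssim\rho_k(B_k)\lesssim\delta.$$

**Step 5: Hölder's inequality.** For $k=1,\dots,K$, put

$$X_k=(\psi_k/\pi^*)_{0:\tau_k},\qquad Y_k=\Big[(\pi^*/\mu)^{a_k}_{\tau_{k-1}:\tau_k}\,(\pi^*/\nu_k)^{b_k}_{\tau_{k-1}:\tau_k}\Big]^{1/(1-a_k-b_k)},$$

and let $X_0=1$. Since $b_K=0$, no policy $\nu_K$ is needed.

We claim that $\mathbb E_{\pi^*}[Y_k\mathbf 1_{A_k}\mid\mathcal H_{\tau_{k-1}}]\lesssim1$. For $k=K$ this is Lemma A.1 for $\pi^*$. For $k<K$, on $A_k$ the segment $(\tau_{k-1},\tau_k]$ is either empty or ends at $T_k$. So (T1) gives $(\pi^*/\pi_k)_{\tau_{k-1}:\tau_k}\lesssim1$. We may therefore replace $\pi^*$ by $\pi_k$, both in the expectation and in $Y_k$, and apply Lemma A.1 to $\pi_k$.

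For $k=0,\dots,K$, let $Z_k=X_k\prod_{i>k}Y_i$. The tower property and (14) give

$$\mathbb E_{\pi^*}[Z_0\mathbf 1_{A_K}]\lesssim1,\qquad \mathbb E_{\pi^*}[Z_k\mathbf 1_{A_K}]\lesssim\psi_k(A_k)\lesssim\delta+\rho_K(E)\quad(k\ge1).$$

Put $a_0=1-\theta'$, so that $a_0+\dots+a_K=1$. Then $\prod_{k=0}^KZ_k^{a_k}=1$ identically. To check this, consider the three contributions to segment $i$, using (5):

- $Y_i$ has total exponent $\sum_{k<i}a_k=1-a_i-b_i$, and contributes $(\pi^*/\mu)^{a_i}(\pi^*/\nu_i)^{b_i}$.
- $X_i$ contributes $(\mu/\pi^*)^{a_i}$.
- The $X_k$ with $k>i$ together contribute $(\nu_i/\pi^*)^{b_i}$.

Hölder's inequality now gives $\pi^*(A_K)\lesssim(\delta+\rho_K(E))^{\theta'}$.

A typical conversation $\omega\in E\setminus A_K$ has $T_k=\infty$ for some $k<K$. For such $\omega$, (T1) gives $\pi^*(\omega)\lesssim\pi_k(\omega)\lesssim\rho_K(\omega)$. Adding the atypical conversations, we conclude that

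$$\pi^*(E)\lesssim(\delta+\rho_K(E))^{\theta'}\quad\text{for every event }E.\tag{15}$$

**Step 6: from coverage to exploitability.** Choose $\beta$ with $\theta'<\beta<\min\{1,2\theta'\}$. For fixed $x$, the set of $x'$ on which $|\mathcal P_K(x\succ x')-\mathcal P(x\succ x')|>t$ has $\rho_K$-probability at most $m_K(x)/t^2$. By (15),

$$|\Delta_K(x)|\lesssim\int_0^1\Big(\frac{\delta+m_K(x)}{t^2}\Big)^{\beta/2}dt\lesssim(\delta+m_K(x))^{\beta/2}.$$

Applying (15) again, now to the level sets of $m_K$, gives

$$\mathbb E_{\pi^*}\Delta_K^2\lesssim\delta^\beta+\int_0^1\pi^*(m_K>t^{1/\beta})\,dt\lesssim\delta^\beta+\int_0^1(2\delta\,t^{-1/\beta})^{\theta'}dt\lesssim\delta^{\theta'}.$$

By Lemma A.3 and Jensen's inequality over the data, $\mathbb E\,\mathrm{Gap}(\pi_K)\le C\delta_0^{\theta'-C'\xi}$. Choose $\xi$ so that $C'\xi<\theta'-\theta$. ∎

## B Proofs for Section 5

Choose $z'\in(0,z)$ with $\theta'<\theta$, and take $(a_k,b_k)$ from (5). Choose $\zeta>0$ so small that $L'=(1-\zeta)L$ satisfies $z(L')>z'$. In the construction below, soft-optimal policies are at scale $L'$.

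### B.1 The chain

For each $k$, apply Theorem 4.1(ii) to $(a_k,b_k)$ at scale $L'$. Call the resulting reward level $w_k$, and fix a rational $0<c_k\le\min\{w_k,1-w_k\}$. The theorem provides an MDP with a reference, a reward and an event $E_k$ such that

$$c_k\pi(E_k)>(c_k\mu(E_k))^{a_k}(c_kR(E_k))^{b_k}.$$

We call this *block $k$*. The inequality is strict, so by continuity we may take the reference and transition probabilities to be rational.

Let $\ell^\pi_k,\ell^\mu_k,\ell^R_k$ be the negative logarithms of $c_k\pi(E_k)$, $c_k\mu(E_k)$ and $c_kR(E_k)$. Then

$$\ell_k^\pi\le a_k\ell^\mu_k+b_k\ell^R_k,\qquad 0<\ell_k^R\le\ell_k^\mu.$$

The chain consists of $K$ stages and a last turn. Stage $k$ consists of $N_k$ consecutive copies of block $k$. The last turn has $M\ge2$ actions and a uniform reference, where $M$ is a common denominator of all the rational probabilities above. One of these actions has reward $1$, and the others have reward $0$.

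If a copy of block $k$ finishes outside $E_k$, the conversation ends with the block's reward. If it finishes in $E_k$, then with probability $c_k$ the conversation *passes* to the next copy, or to the last turn. Otherwise it ends with reward

$$\frac{w_k-c_kw'}{1-c_k}\in[0,1],$$

where $L'w'$ is the soft value of continuing, defined backwards from the last turn.

Finishing in $E_k$ thus has soft value $L'w_k$, as it does in the block alone. So the soft-optimal policy passes a copy with probability $e^{-\ell_k^\pi}$. The reference passes it with probability $e^{-\ell^\mu_k}$, and no policy exceeds $e^{-\ell_k^R}$.

Let $N_k$ be the least positive integer with

$$S_k:=N_k\ell_k^\mu+\sum_{i<k}N_i\ell_i^R\ \ge\ \log(4Kn).$$

Since $\ell^R_i\le\ell_i^\mu$, we have $S_k\le\max\{\log(4Kn),S_{k-1}\}+\ell_k^\mu$, with $S_0=0$. Hence $S_k=\log n+O(1)$, and the chain has length $O(\log n)$. By (5),

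$$\sum_kN_k\ell_k^\pi\le\sum_kN_k\big(a_k\ell_k^\mu+b_k\ell_k^R\big)=\sum_ka_kS_k=\theta'\log n+O(1).\tag{16}$$

### B.2 The environment and the preference class

The states of the actual MDP are histories, its actions are the letters of $\mathbb Z_M$, and $\mu$ is uniform. In an opening turn, the user declares the conversation *void* with probability $1-\zeta$, whatever the agent plays. Every later reply is an independent uniform letter.

For each state of the chain, fix a map from letters to actions that sends the uniform law to the chain's reference. For each state and action of the chain, fix a map from letters to next states that sends the uniform law to the transition law.

A *key* $\chi$ has one letter $\chi_h$ for each turn of the chain. A non-void conversation drives the chain through these maps, using the letters $y_h+\chi_h$ and the user's replies. Let $r_\chi$ be the resulting reward. Each copy occupies a fixed set of turns, so every key letter except the last belongs to a definite stage.

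If $x$ is non-void and $x'$ is void, set $\mathcal P_\chi(x\succ x')=r_\chi(x)$ and $\mathcal P_\chi(x'\succ x)=1-r_\chi(x)$. All other pairs have preference $1/2$. Let $\mathcal F=\{\mathcal P_\chi\}$, so that $\log|\mathcal F|=O(\log n)$.

For every non-void $x$ and every policy $\pi$,

$$\mathcal P_\chi(x\succ\pi)=(1-\zeta)r_\chi(x)+\zeta/2.$$

On non-void conversations, the equilibrium $\pi^*_\chi$ is therefore soft-optimal for $r_\chi$ at scale $L'$. Splitting an action into equivalent letters does not change soft values, so $\pi_\chi^*$ drives the chain by the chain's soft-optimal policy.

Suppose two keys differ only in their last letter. Their equilibria agree before the last turn. On conversations that pass all stages, they favor different last actions, each by a factor $e^{L'}$. By (16), there is a constant $c>0$ with

$$D^2(\pi_\chi^*,\pi^*_{\chi'})\ge c\,n^{-\theta'}.\tag{17}$$

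### B.3 The last letter stays hidden (proof of Theorem 5.1)

Draw the key uniformly. Couple the real run of the learner with an auxiliary run that uses the same randomness, but a modified judge. In round $k$, this judge sets $r_\chi=0$ on every conversation that passes stages $1,\dots,k$.

The modified judge of round $k$ reads only the key letters of stages $1,\dots,k$. In the auxiliary run, the conversations of round $k$ are therefore independent of the key letters from stage $k$ onward.

Consider one of these conversations. Even with the earlier key letters known, it passes stages $1,\dots,k-1$ with probability at most $\exp(-\sum_{i<k}N_i\ell_i^R)$. In stage $k$, the letters $y_h+\chi_h$ are independent and uniform, and they are independent of the user's replies and of the earlier stages. The chain is thus driven by its reference policy, and stage $k$ is passed with conditional probability $e^{-N_k\ell_k^\mu}$. Altogether, the conversation passes stages $1,\dots,k$ with probability at most $e^{-S_k}\le1/(4Kn)$.

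Let $W$ be the event that, for every $k$, no auxiliary conversation of round $k$ passes stages $1,\dots,k$. There are $2Kn$ conversations, so $\Pr(W)\ge1/2$. On $W$ the real and auxiliary runs coincide.

Now condition on everything except the last key letter. This determines $W$ and the auxiliary output, and leaves the last letter uniform. By (17) and the triangle inequality, the auxiliary output is at Hellinger distance less than $\frac12\sqrt{cn^{-\theta'}}$ from $\pi_\chi^*$ for at most one value of that letter. By (3),

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ \ge\ \alpha\,\mathbb E\,D^2(\hat\pi,\pi_\chi^*)\ \ge\ \alpha\cdot\frac12\Big(1-\frac1M\Big)\frac{c\,n^{-\theta'}}4 .$$

Some key attains at least this average, and $\theta'<\theta$. ∎
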